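# Black-Box and Relativization Barriers at the Threshold of Pessiland

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima placed Pessiland inside a narrow gap for the problem of learning minimum programs. Let $\ell$ be the advice complexity of the examples. Average-case hardness at factor $O(\ell)$ yields a one-way function, while the problem is NP-hard at factor $\ell^{1-o(1)}$. Since their NP-hardness proof does not relativize, they asked whether a relativizing improvement of the first result could rule out Pessiland, and suggested adaptive reductions as a tool.

We prove two unconditional barriers to such an improvement.

- For every sufficiently large constant $\ell$, there is no fully black-box construction of a one-way function from average-case hardness at factor $\ell-8\log\ell$. The security reduction may be arbitrarily adaptive.
- For $\omega(\log N)\le\ell\le N^{o(1)}$, where $N$ is the example length, there is an oracle relative to which auxiliary-input one-way functions do not exist, yet the problem at factor $\ell/(20\log\ell)$ is hard on average. Relative to this oracle it is also NP-hard under randomized nonadaptive reductions.

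In both results, hardness holds against uniform algorithms at infinitely many lengths, and inversion succeeds at all lengths. A full relativization barrier for constant $\ell$ remains open.

## 1 Introduction

Cryptography needs hard problems that can be generated together with their solutions. It is unknown whether the average-case hardness of NP supplies such problems. Impagliazzo [Imp95] gave the name *Pessiland* to the world in which it does not, and Wee [Wee06] showed that this world exists relative to an oracle.

Hirahara and Nanashima [HN26] proposed a way around Wee's barrier. They studied GapLearn, the problem of approximating the length of the shortest program that predicts a distribution of labeled examples. Its complexity is governed by the *advice complexity* $\ell$, the number of advice bits needed to generate one example. For large constant $\ell$, they proved two results.

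1. GapLearn is NP-hard at factor $\ell^{1-o(1)}$ [HN26, Theorem 1.3].
2. If GapLearn at factor $O(\ell)$ is hard on some samplable distribution, then infinitely-often one-way functions exist [HN26, Theorem 1.5].

Lowering the factor in the second result to that of the first would rule out Pessiland. The first result already uses non-relativizing techniques, so Wee's oracle does not prevent a relativizing proof of the missing step. Whether some other oracle does is the first open problem of [HN26, Section 7]. The same paper notes that nonadaptive reductions are unlikely to suffice, and points to adaptive ones.

**Main Theorem (informal).** *The factor in the second result cannot be lowered*

- *to $\ell-O(\log\ell)$ by a fully black-box proof, however adaptive, for any large constant $\ell$; or*
- *to $\ell/(20\log\ell)$ by a relativizing proof, when $\ell$ is superlogarithmic and subpolynomial in the example length.*

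### 1.1 A Black-Box Barrier for Constant Advice Complexity

An instance of $\mathrm{Gap}^{0,\gamma}_{\sigma}\mathrm{Learn}[\ell]$ consists of a size parameter $s$ and a list of labeled $N$-bit examples of advice complexity at most $\ell$. It is a Yes instance if some linear-time program of length at most $s$ predicts every label. It is a No instance if no program of length at most $\sigma s$, with any running time, predicts more than a $(1+\gamma)/2$ fraction. An algorithm *errs* when it rejects a Yes instance or accepts a No instance. Section 3 gives the conventions for oracles.

**Theorem 1.1.** *Let $\ell$ be a sufficiently large constant, $\sigma=\ell-8\log\ell$, and $\gamma=2/\ell$. There are oracles $O$ and $I$, and a distribution $\mathcal D=\{\mathcal D_N\}$ samplable in polynomial time with $O$, such that the following hold.*

1. *The oracle $I$ inverts every circuit $g$ with $O$-gates with probability at least $1-1/|g|$.*
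2. *Every randomized polynomial-time algorithm with access to $O$ and $I$ errs on $(\mathrm{Gap}^{0,\gamma}_{\sigma}\mathrm{Learn}[\ell],\mathcal D_N)$ with probability at least $2/5$, for infinitely many $N$.*

*In Item 2, programs in the Yes case use only $O$. Programs in the No case may use $O$ together with any fixed additional oracle.*

The parameters for which [HN26] proves NP-hardness have a smaller $\sigma$ and a larger $\gamma$. Our hard instances therefore also satisfy that promise.

To state the consequence, we use the fully black-box notion of [RTV04]. A *black-box proof at $(\ell,\sigma,\gamma)$* assigns to each polynomial-time oracle sampler a polynomial-time oracle function $F$, possibly with auxiliary input, a polynomial $p$, and a randomized polynomial-time reduction $R$. For all oracles $O$ and $B$ such that $B$ inverts $F^O$ with probability $1-1/p$, the algorithm $R^{O,B}$ must err with probability at most $1/3$ on the sampled instances at all large lengths. Programs in the No case may call $B$. This allows the proof to place the inverter inside a hypothesis, as the proof in [HN26] does.

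**Corollary 1.2.** *For every sufficiently large constant $\ell$, there is no black-box proof at $(\ell,\sigma,\gamma)$ with $\sigma\le\ell-8\log\ell$ and $\gamma\ge2/\ell$.*

Indeed, applying $I$ to padded circuits for $F$ gives a suitable $B$, and then $R^{O,B}$ contradicts Item 2. The reduction may use polynomially many adaptive rounds, and its running time may depend arbitrarily on $\ell$.

### 1.2 A Relativized Pessiland Below the Threshold

In Theorem 1.1, the circuits being inverted cannot themselves call $I$. For superlogarithmic $\ell$ we remove this restriction, at the cost of a factor $O(\log\ell)$.

**Theorem 1.3.** *Let $\omega(\log N)\le\ell(N)\le N^{o(1)}$, $\sigma=\ell/(20\log\ell)$, and $\gamma=2/\ell$. There is an oracle relative to which the following hold.*

1. *A single polynomial-time algorithm inverts every oracle circuit $g$ with probability at least $1-1/|g|$. In particular, there are no infinitely-often or auxiliary-input one-way functions.*
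2. *For some polynomial-time samplable $\mathcal D$, every randomized polynomial-time algorithm errs on $(\mathrm{Gap}^{0,\gamma}_{\sigma}\mathrm{Learn}[\ell],\mathcal D_N)$ with probability at least $2/5$, for infinitely many $N$.*
3. *$\mathrm{Gap}^{0,\gamma}_{\sigma}\mathrm{Learn}[\ell]$ is NP-hard under randomized nonadaptive reductions.*

For this range of $\ell$, Item 3 shows that relativizing arguments cannot rule out Pessiland even if they take NP-hardness at factor $\ell/(20\log\ell)$ as an axiom.

### 1.3 Perspective: What Remains of the Approach?

A general improvement of [HN26, Theorem 1.5] down to the NP-hard range must fail to be fully black-box. If it relativizes, it must also fail to extend to superlogarithmic $\ell$. We do not exclude a proof with both features, such as one that repeatedly applies the inverter to its own code and takes time exponential in $\ell$. Nor do we exclude an argument specific to the distributions produced by a PCP reduction.

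The closest earlier barrier is [HN26, Theorem 1.12], based on Akavia, Goldreich, Goldwasser, and Moshkovitz [AGGM06]. It concerns nonadaptive reductions and assumes $\mathsf{NP}\not\subseteq\mathsf{coAM}$. Bogdanov and Brzuska [BB15] handle adaptive reductions to inverting size-verifiable functions. These results allow the reduction to inspect an unrelativized NP instance, so they are formally incomparable with ours.

Among oracle constructions, Wee's hard problem [Wee06] lies in a sparse part of the oracle that typical computations never see. Chen, Morimae, and Yamakawa [CMY26] construct a quantum Pessiland using a related approximation argument. Xiao [Xia09] separates worst-case hardness of PAC learning from auxiliary-input one-way functions. Our hard instances must be *samplable*, so the data that makes them hard is read by typical computations and must remain available to the inverter. Relativization barriers for other gaps in meta-complexity appear in [RS22; GHLLO26].

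We borrow hidden passwords from [Wee06], the two-oracle method from Hsiao and Reyzin [HR04], and the analysis of layered oracles by constant-depth circuits from [Imp11; HN21]. Obtaining bounded independence from expansion is also standard [Sie04; KMOW17]. The main new ingredient is the inverter of Theorem 1.1.

The paper [HN26] gives a second sufficient condition for one-way functions, based on monotone satisfying assignments. In Appendix A we observe that, for formulas and juntas, the problem in that condition is in P. This answers [HN26, Open Question 1.11].

## 2 Technical Overview

Both constructions use a public table of $2^S$ records. A record chooses one of $2^L$ points in each of $m$ blocks and labels the chosen points, where $L\approx\ell$. The sampler outputs a random record.

Yes records are labeled by one of about $2^s$ hidden hypotheses. A short program can evaluate such a hypothesis if it knows a password. No records are labeled at random, and most of them need programs of length about $S$. The gap is therefore about $S/s$.

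### 2.1 An Inverter That Never Reveals Two Related Records

For constant $\ell$, we group the records into clusters that share a hypothesis, and call two records in one cluster *mates*. A truthful NP oracle could search for many records consistent with a common hypothesis. We need an inverter that avoids such answers.

We first define an *ideal* inverter with memory. It tracks the records that its caller has seen, and returns the first preimage whose evaluation introduces no pair of mates. Its answers do not depend on the mates of the challenge record. Without those mates, the challenge has the same distribution in the Yes and No cases.

An oracle has no memory, so we must show that the ideal answer hardly depends on the caller's history. Take two independent executions, conditioned on asking the same query. Their answers can differ only if one has seen a mate of a record seen by the other.

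Our collision lemma says that this is rare. The reason is quantitative. Among $2^S$ records, a typical one shares at most about $S/L$ points with any other. Being mates thus changes the joint density of two records by a factor of at most about $2^{S/L}$. The prior probability of being mates is about $2^{-s}$, so the product is small when $S/s$ is somewhat below $L$. The calculation resembles lower bounds for locality-sensitive hashing [MNP07], except that here the hash value may depend on the whole table.

The real oracle returns the most likely ideal answer. On circuits where this rule inverts poorly, we substitute a truthful inverter. A second use of the lemma shows that the algorithm rarely asks about such circuits.

### 2.2 Hiding the Hypotheses from Nested Inverters

For superlogarithmic $\ell$, we label Yes records by one random function masked with short codewords. Expansion makes all labels in the table $2^{\Omega(\ell)}$-wise independent.

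Queries to the inverter are padded so that, in polynomial time, only constantly many levels of nested calls can reach the table. With the password-protected entries removed, the computation is then a constant-depth circuit in the labels, and Braverman's theorem [Bra10] applies. To obtain NP-hardness, we encode the password in the pattern of Yes and No records, and let it also unlock a satisfiability oracle.

**Organization of This Paper.** Section 3 sets up the common framework. Sections 4 and 5 prove Theorems 1.1 and 1.3, and Section 6 lists open problems.

## 3 Preliminaries

Logarithms are base 2. Oracles are functions on strings, and several oracles can be combined into one by tagging queries. The size $|g|$ of an oracle circuit is its description length. It bounds both the number and the length of its queries. We say that $I$ inverts $g^O$ with probability $p$ if
$$\Pr_x\big[g^O(I(g,g^O(x)))=g^O(x)\big]=p .$$
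"First" always refers to lexicographic order.

As in [HN26], hypotheses are deterministic programs for a fixed prefix-free universal machine. In a relativized world they may query the oracle. A sampler may output instances outside the promise, on which every answer is correct. Our samplers do so with probability $o(1)$ at the hard lengths.

### 3.1 Records and Instances

Put $L=\ell-\lceil3\log\ell\rceil$, so that $1/L\le\gamma$ for large $\ell$. Let $m$ be a power of two. A *record* is a sequence
$$d=(a_j,b_j)_{j\in[m]},\qquad a_j\in\{0,1\}^L,\quad b_j\in\{0,1\}.$$
Its *points* are the pairs $(j,a_j)$, and its *labels* are the bits $b_j$. The associated instance lists these $m$ labeled points, each padded with zeros to $N$ bits. Hardness for explicit lists implies hardness when only random examples are given.

Advice complexity [HN26, Definition 3.11] measures the length of a program, chosen as a function of the random seed, that outputs the sample given the seed and the sample length. Here the seed selects $j$ and the program contains $(a_j,b_j)$. In our constructions $m$ is computable from $L$ and $N$. The advice complexity is thus at most $L+2\log L+O(1)\le\ell$, without any oracle.

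A *table* assigns a record $d_f$ to each *name* $f\in\{0,1\}^S$. Write $M=2^S$.

**Lemma 3.1.** *Suppose $m\ge4L^2S$. Fix all points of a table and a set $Z$ of names, and choose the labels of the records in $Z$ independently and uniformly. With probability at least $1-2/M$, the following holds for every oracle and every $k$. At most $2^{k+1}m2^L$ records in $Z$ are predicted on more than a $(1+1/L)/2$ fraction of their points by an oracle program of length at most $k$.*

*Proof.* Let $B=m2^L$ be the number of possible points. By Hoeffding's inequality, a fixed Boolean function on these points predicts a given record this well with probability at most $e^{-m/(2L^2)}\le M^{-2}$. The probability that some function does so for $B$ records is at most $2^BM^BM^{-2B}\le2/M$.

Outside this event, fix any oracle. There are fewer than $2^{k+1}$ programs of length at most $k$, and each computes a partial function that extends to a Boolean function on the points. ∎

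### 3.2 Stages

Enumerate the clocked randomized polynomial-time oracle algorithms as $A_1,A_2,\dots$, with each appearing infinitely often. We construct the oracles in stages, starting from $t_0=0$.

Stage $i$ chooses a large integer $n>t_{i-1}$ and sets $N=n^c$. It installs a table and a password-protected oracle $H$, whose queries have length between $n$ and $O(n)$. The query $1^n$ announces the parameters of the stage. The constant $c$ is large enough that our hypotheses, which take a fixed polynomial time in $n$, run in time linear in $N$.

The stage then chooses $t_i=\mathrm{poly}(n)$ exceeding both $N$ and the running time of $A_i$ on its instances. It defines the entries of $I$, and in Section 5 those of a satisfiability oracle, for all circuits of size in $(t_{i-1},t_i]$. All unused queries of length at most $t_i$ receive the answer $0$. Later stages cannot affect these circuits or this execution of $A_i$.

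At a stage length $N$, the sampler chooses a uniform name $f$ and outputs the instance of $d_f$. At other lengths it outputs a fixed instance. Each name has a *type*, Yes or No. It suffices to find, at every stage, a random construction with the following properties as $n\to\infty$.

- **(C)** Every name of type Yes gives a Yes instance.
- **(S)** With probability $1-o(1)$, the names of type No that fail to give No instances form an $o(1)$ fraction of all names, whatever oracle the hypotheses use.
- **(H)** The answer of $A_i$ differs from the type of $f$ with probability at least $1/2-o(1)$.

By averaging, we can then fix an outcome for which $A_i$ errs with probability at least $2/5$. We prove (H) even when $A_i$ is given $f$.

## 4 The Black-Box Barrier

We prove Theorem 1.1. Fix a stage and write $A=A_i$. All earlier entries are constants, and an "inversion query" means one belonging to this stage.

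### 4.1 The Table

Let $m$ be the power of two in $[4L^4n,8L^4n)$, and set
$$C=2^{Ln},\qquad \tau=(L-1)n,\qquad S=\lfloor\tau(L-4\log L)\rfloor-n,\qquad s=(L+2)n .$$
Choose independent uniform functions $h_1,\dots,h_C\colon[m]\times\{0,1\}^L\to\{0,1\}$. For each name $f$, independently, proceed as follows.

1. With probability $1/n$, declare $f$ *solitary* and give it type No.
2. Otherwise, give $f$ a uniform cluster $c(f)\in[C]$ and an independent uniform type.
3. Choose the points of $d_f$ uniformly. Label them by $h_{c(f)}$ if the type is Yes, and uniformly if it is No.

Distinct names in the same cluster are *mates*, regardless of their types. A set is *mate-free* if it contains no two mates.

Choose a uniform password $\pi\in\{0,1\}^n$. Let $H(\pi,b,j,a)=h_b(j,a)$, and let $H$ return $0$ on every other password. The oracle $O$ gives access to $H$ and to the map $f\mapsto d_f$. It does not list clusters or types.

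A program containing $\pi$ and $c(f)$ has length $(L+1)n+O(\log n)\le s$, which proves (C). For large $\ell$ we have $\sigma\le L-4\log L-4$, and hence $\sigma s\le S-n$. Also $S\le L^2n$, so Lemma 3.1 applies. It bounds the exceptional fraction in (S) by $2^{1-n}m2^L=o(1)$.

Call two records *close* if they share at least $\tau$ points. For any fixed record, the probability that one of at most $M$ records with uniform points is close to it is at most
$$M\binom m\tau2^{-L\tau}\le M\big(L^42^{-L}\big)^\tau\le2^{-n}.\tag{1}$$

### 4.2 Ideal Executions and the Collision Lemma

In an *ideal evaluation* of a circuit, the current oracle $H$ always returns $0$. The *trace* of $(g,x)$ is the set of names read during the ideal evaluation of $g(x)$.

An *ideal execution on a set $V$ of names* maintains a mate-free set $Q\subseteq V$ of *known* names, initially empty. It supports two operations.

- **Read $f$.** If $f\in V$ and $Q\cup\{f\}$ is mate-free, add $f$ to $Q$ and return $d_f$. Otherwise the execution *crashes* and stops.
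- **Invert $(g,y)$.** Call $x$ *admissible* if its ideal evaluation gives $y$, its trace lies in $V$, and the union of its trace with $Q$ is mate-free. Return the first admissible $x$ and add its trace to $Q$. If there is none, return $\bot$.

An execution on $V$ depends only on its coins, the records in $V$, and the mate relation within $V$. A *full* execution is one on the set of all names.

**Lemma 4.1.** *If a full execution ends with known set $Q$ and $Q\subseteq V$, then the execution on $V$ with the same coins is identical.*

*Proof.* Use induction on the operations. Restricting to $V$ can only shrink the set of admissible inputs, and it keeps the input that was returned. Successful reads still succeed, and a crashing read still crashes. ∎

Now consider any randomized procedure that uses these operations, knows at most $w$ names in every execution, and may output a *key* $u$. Assume that $w$ is a power of two and $4w\le C$. For a fixed table, including its clusters, let $P(u)$ be the probability that a full execution outputs $u$. Define
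$$\mathrm{Coll}=\sum_{u:P(u)>0}\frac{\Pr[\text{two independent full executions both output }u,\ \ Q_1\cup Q_2\text{ is not mate-free}]}{P(u)},$$
where $Q_1,Q_2$ are their final known sets.

**Lemma 4.2 (Collision lemma).** *Over the random table, both $\mathbb E[\mathrm{Coll}]$ and the probability that a full execution crashes are at most $\theta:=12nw^22^{-n/2}$.*

*Proof.* Put $\eta=1/(4w)$. Independently of everything else, choose a uniform set $D$ of $\eta C$ clusters. Let $X$ be the set of names in these clusters, and let $V$ be its complement.

Let $\xi$ consist of $D$, $X$, and the records and clusters of the names in $V$. Given $\xi$, the names in $X$ have independent uniform clusters in $D$, independent uniform types, and independent uniform points. The functions $h_b$ for $b\in D$ are still uniform.

For $f\in X$ and a record $d$, consider the execution on $V\cup\{f\}$ in which $f$ has record $d$. Let $W_f(d)$ be the probability that $f$ becomes known. Let $W_f(d,u)$ be the probability that $f$ becomes known and the key is $u$. Both are determined by $\xi$. With $d$ uniform, put
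$$\mu(u)=\sum_{f\in X}\mathbb E_dW_f(d,u),\qquad \Lambda=\sum_{f\in X}\mathbb E_dW_f(d).$$
Thus $\sum_u\mu(u)\le\Lambda$.

We first show that
$$\mathbb E\Lambda\le\eta nw.\tag{2}$$
Fix $f$, the set $D$, and all choices for the other names. These determine the function $W_f$. The name $f$ lies in $X$ with probability at most $\eta$. With probability $1/n$ it is solitary, in which case it lies in $V$ and has a uniform record. The execution on $V$ then makes it known with probability $\mathbb E_dW_f(d)$. So the contribution of $f$ to $\mathbb E\Lambda$ is at most $\eta n$ times the probability that it becomes known in the execution on $V$. Summing over $f$ proves (2).

*Crashes.* A full execution crashes by reading a mate $f'$ of a known name $f$. With probability at least $\eta(1-w\eta)\ge\eta/2$ over $D$, we have $Q\cap X=\{f\}$. By Lemma 4.1, the execution on $V\cup\{f\}$ then knows $f$ and crashes at $f'\in X$.

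Given $\xi$, this latter execution depends only on its coins and on $d_f$, which are independent of the clusters within $X$. The name at which it crashes is therefore a mate of $f$ with probability at most $1/(\eta C)$. Hence
$$\frac\eta2\Pr[\text{crash}]\le\frac{\mathbb E\Lambda}{\eta C},$$
and $\Pr[\text{crash}]\le8nw^2/C\le\theta$.

*Collisions.* Suppose $Q_1\cup Q_2$ contains mates. Each set is mate-free, so there are mates $f\in Q_1$ and $f'\in Q_2$. With probability at least $\eta(1-2w\eta)=\eta/2$, their cluster lies in $D$ and no other cluster meeting $Q_1\cup Q_2$ does. In that event,
$$Q_1\cap X=\{f\},\qquad Q_2\cap X=\{f'\},\qquad f\text{ and }f'\text{ are mates}.\tag{3}$$
Let $Z(u)$ be the probability, over the coins, that both executions output $u$ and (3) holds for some $f,f'$. Then
$$\frac\eta2\,\mathbb E[\mathrm{Coll}]\le\mathbb E\sum_u\frac{Z(u)}{P(u)}.\tag{4}$$
Under (3), Lemma 4.1 identifies the two executions with executions on $V\cup\{f\}$ and $V\cup\{f'\}$. Put $K=2^{n/2}$, and split the sum in (4) into three parts.

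(a) *Keys with $P(u)<\mu(u)/K$.* Since $Z(u)\le P(u)^2$, these contribute at most $\Lambda/K$.

(b) *Pairs whose records are close.* Bound the probability for the second execution by $P(u)$. The contribution is at most
$$\sum_{f\in X}W_f(d_f)\cdot\mathbf 1[\text{another record in }X\text{ is close to }d_f].$$
By (1), its expectation given $\xi$ is at most $2^{-n}\Lambda$.

(c) *All remaining terms.* Keys with $\mu(u)=0$ contribute nothing, so these terms sum to at most
$$\sum_{u:\mu(u)>0}\frac K{\mu(u)}\sum_{f\ne f'\in X}\mathbf 1[f,f'\text{ are mates with records not close}]\;W_f(d_f,u)\,W_{f'}(d_{f'},u).$$
Given $\xi$, two names in $X$ are mates with probability $1/(\eta C)$. Their points are independent and uniform. Their labels are uniform as well, except that two Yes records must agree on shared points. So any pair of records that is not close has probability at most $2^\tau$ times its uniform probability. The expected contribution given $\xi$ is therefore at most
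$$\sum_u\frac K{\mu(u)}\cdot\frac{2^\tau}{\eta C}\,\mu(u)^2\le4wK2^{-n}\Lambda .$$

Combining these bounds with (2) and (4) gives
$$\mathbb E[\mathrm{Coll}]\le2nw\big(2^{-n/2}+2^{-n}+4w2^{-n/2}\big)\le\theta.\qquad∎$$

### 4.3 Removing the Memory

Let $q=\mathrm{poly}(n)$ be a power of two bounding the running time of $A$. The *ideal run of $A$* chooses a uniform challenge name, reads it, and runs $A$ on its instance using the ideal operations. Queries to the current $H$ return $0$.

Define a procedure $\Pi$ as follows.

1. Choose a uniform index $j\in[q]$ and a uniform bit $\kappa$.
2. Perform the ideal run of $A$ until it asks its $j$-th inversion query $(g,y)$. If this never happens, output no key.
3. If $\kappa=1$, choose a uniform input $x$, evaluate $g(x)$ ideally by read operations, and replace $y$ with the result.
4. Invert $(g,y)$, obtaining an answer $\alpha$. Output the key $u=(g,y)$.

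A crash produces no key. The procedure knows at most $w=4q$ names, so Lemma 4.2 applies with $\theta=2^{-\Omega(n)}$.

For each fixed table and its clusters, let $J(u)$ be a most likely value of $\alpha$ given that $\Pi$ outputs $u$. Set $J(u)=\bot$ if $P(u)=0$.

**Lemma 4.3.** *The probability that $\Pi$ outputs a key $u$ with $\alpha\ne J(u)$ is at most $\theta$.*

*Proof.* Take two executions with the same key and with $Q_1\cup Q_2$ mate-free. If either returns an input, that input is admissible for the other. Both return the first admissible input, so their answers agree.

Let $p_u$ be the conditional distribution of $\alpha$ given $u$. For a fixed table, the probability in question is
$$\sum_uP(u)\Big(1-\max_\alpha p_u(\alpha)\Big)\le\sum_uP(u)\Big(1-\sum_\alpha p_u(\alpha)^2\Big)\le\mathrm{Coll}.$$
Now apply Lemma 4.2. ∎

Call a circuit $g$ *spoiled* if $J$ inverts $g^O$ with probability less than $1-1/|g|$. Here $g^O$ uses the real $H$. Define
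$$I(g,y)=\begin{cases}\text{the first preimage of }y\text{ under }g^O\text{, or }\bot\text{ if none exists},&g\text{ spoiled},\\ J(g,y),&\text{otherwise.}\end{cases}$$
Item 1 of Theorem 1.1 holds by definition.

**Lemma 4.4.** *With the same challenge and coins, the real and ideal runs of $A$ agree with probability $1-o(1)$.*

*Proof.* They agree unless the ideal run does one of four things.

- *It crashes.* This has probability at most $\theta$, by Lemma 4.2.
- *It queries $H$ with password $\pi$.* Ideal executions are independent of $\pi$, so this has probability at most $q2^{-n}$.
- *It receives an inversion answer different from $J$.* The procedure $\Pi$ selects the first such query and $\kappa=0$ with probability $1/(2q)$. By Lemma 4.3, this event has probability at most $2q\theta$.
- *It asks about a spoiled circuit.* Call the probability of this event $\beta$.

With probability at least $\beta/(2q)$, the procedure $\Pi$ selects a spoiled circuit $g$ and $\kappa=1$. Since $|g|\le q$, its input $x$ then satisfies the following with probability at least $1/q$:
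$$J(g,g^O(x))\text{ is not a preimage of }g^O(x)\text{ under }g^O.\tag{5}$$

Suppose that $\Pi$ does not crash. Then $x$ is admissible in Step 4, so $\alpha\ne\bot$. If, moreover, $\alpha=J(u)$ and the ideal evaluations on $x$ and $\alpha$ never use the password $\pi$, then (5) is false. Therefore
$$\frac{\beta}{2q^2}\le\theta+\theta+2q2^{-n}.$$
All four probabilities are $o(1)$. ∎

### 4.4 Proof of Theorem 1.1

Only (H) remains. Fix the coins, the challenge name $f$, and the assignment of names to clusters. Suppose $f$ is not solitary, which has probability $1-1/n$.

The ideal run knows $f$ from the start, so it never knows a mate of $f$. By Lemma 4.1, it equals the run on the set obtained by deleting all mates of $f$. Within that set, no record other than $d_f$ depends on $h_{c(f)}$. Thus, for either type of $f$, the record $d_f$ is uniform and independent of the others.

The outcome of the ideal run is consequently independent of the type, which is a uniform bit. By Lemma 4.4, the real answer differs from the type with probability at least $1/2-o(1)$. ∎

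## 5 The Relativization Barrier

We prove Theorem 1.3 using the following result.

**Theorem 5.1 ([Bra10]).** *For each fixed depth $d$ there is a constant $c_d$ with the following property. If a distribution on bits is $(\log(z/\varepsilon))^{c_d}$-wise independent, then every depth-$d$ AND/OR/NOT circuit of size $z$ accepts it with probability within $\varepsilon$ of its acceptance probability on uniform bits.*

### 5.1 A Table with Bounded Independence

Fix a stage, and evaluate $\ell$ at $N=n^c$. Thus $\omega(\log n)\le L\le n^{o(1)}$. Let $m$ be the power of two in $[4L^4,8L^4)$, and set
$$S=L^2,\qquad r=4L,\qquad s=\lfloor17L\log L\rfloor .$$

Choose a uniform password $\pi\in\{0,1\}^L$ and one uniform function $h\colon[m]\times\{0,1\}^L\to\{0,1\}$. Let $H(\pi,j,a)=h(j,a)$, with answer $0$ for other passwords.

A name $f$ has type Yes if $\langle\pi,\bar f\rangle=1$ over $\mathbb F_2$, where $\bar f$ consists of its first $L$ bits. All points are chosen uniformly, as are the labels of No records.

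For each Yes name, independently choose a uniform polynomial of degree less than $r$ over $\mathbb F_m$. Let $v_f(j)$ be the first bit of its value at $j$. These bits are $r$-wise independent. Label the point $(j,a)$ of $d_f$ by $h(j,a)\oplus v_f(j)$.

A program containing the password and the polynomial has length $r\log m+L+O(\log L)\le s$. This proves (C). For large $n$ we have $\sigma s\le L^2-2L$. Lemma 3.1 then gives (S), with exceptional fraction at most $2m2^{-L}$.

**Lemma 5.2.** *With probability $1-o(1)$ over the points, the following holds for every $\pi$. Given the points and $\pi$, the $mM$ labels are $\lfloor2^{L/12}\rfloor$-wise independent.*

*Proof.* Call a pair $(f,j)$ a *cell*. It suffices to show that the parity of the labels is unbiased on every nonempty set $E$ of at most $2^{L/12}$ cells.

The parity is unbiased if $E$ contains a cell of a No record. Otherwise, it is unbiased in each of two cases. If some name has between $1$ and $r$ cells in $E$, use the randomness of $v_f$. If some point belongs to exactly one cell of $E$, use the randomness of $h$.

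We bound the probability that a set of $z$ cells falls into neither of these two cases. Such a set involves at most $z/r$ names, so there are at most $M^{z/r}(zm)^z$ candidates. In a fixed order, at least $z/2$ of its cells must repeat an earlier point. This has probability at most $2^z(z2^{-L})^{z/2}$. The product is
$$\big(2m\,z^{3/2}\,2^{-L/4}\big)^z\le\big(2m\,2^{-L/8}\big)^z .$$
The sum over $z\ge1$ is $o(1)$. ∎

Fix points that satisfy Lemma 5.2 for the rest of the stage.

### 5.2 The Oracle

The oracle $O$ now contains the table, $H$, an inverter $I$, and a satisfiability oracle $\mathrm{Sat}$. Circuits may query all of $O$. Queries $I(g,y)$ are padded to length at least $|g|^2$, and queries $\mathrm{Sat}(z,\varphi)$ are longer than $|\varphi|$. The definitions below are therefore well founded by induction on circuit size.

For a circuit $\varphi$ of this stage, let $\mathrm{Sat}(z,\varphi)$ report whether $\varphi^O$ is satisfiable, provided $|\varphi|<n$ or $z=\pi$. Otherwise it returns $0$.

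Define an auxiliary oracle $O_0$ with the same table and the same earlier stages, and with three changes at this stage.

- $H$ always returns $0$.
- $\mathrm{Sat}(z,\varphi)$ returns $0$ when $|\varphi|\ge n$, and reports the satisfiability of $\varphi^{O_0}$ otherwise.
- Its inverter $I_0(g,y)$ returns the first preimage of $y$ under $g^{O_0}$, or $\bot$ if none exists.

Call $g$ *spoiled* if $I_0$ inverts $g^O$ with probability less than $1-1/|g|$. Let $I$ return the first preimage under $g^O$ for spoiled circuits, and agree with $I_0$ on all others. This gives Item 1 of Theorem 1.3.

By induction on length, $O$ and $O_0$ agree on queries shorter than $n$. Their answers there depend on neither the current table nor $\pi$.

Call a randomized procedure *bounded* if it makes $\mathrm{poly}(n)$ queries of length $\mathrm{poly}(n)$ to $O_0$. Its other computation is unrestricted.

**Lemma 5.3.** *For all large $n$, a fixed bounded procedure outputs $\pi$ with probability at most $2^{1-L}$. Given a uniform name, it outputs the type of that name with probability at most $1/2+2^{1-L}$.*

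*Proof.* We first express each answer bit of $O_0$ as a circuit in the labels. Table entries are literals or constants, and entries of $H$ and $\mathrm{Sat}$ are constants.

The condition $g^{O_0}(x)=y$ is an OR, over all possible query transcripts, of an AND of answer bits and their negations. Selecting the first $x$ adds constant depth. An inversion query of length $w$ refers only to queries of length at most $\sqrt w$. Starting from $w=\mathrm{poly}(n)$, constantly many such steps lead below $n$. Each answer bit therefore has a circuit of constant depth and size $2^{\mathrm{poly}(n)}$.

For fixed $\pi$, input, and coins, either success event has a circuit of the same kind. Since $2^{L/12}=n^{\omega(1)}$, Lemma 5.2 and Theorem 5.1 let us replace the labels by uniform bits with error at most $2^{-L}$.

After this replacement, $O_0$ is independent of $\pi$. A guess for $\pi$ succeeds with probability $2^{-L}$. The type of $f$ is an independent uniform bit unless $\bar f=0$, which has probability $2^{-L}$. ∎

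**Lemma 5.4.** *Suppose a fixed bounded procedure outputs a query $z$ of length $\mathrm{poly}(n)$. Then $\Pr[O(z)\ne O_0(z)]\le\mathrm{poly}(n)\,2^{-L}$.*

*Proof.* We prove this by induction on the constant $k$ such that $|z|<n^{2^k}$. For $k=0$ the probability is zero.

A differing query to $H$ or $\mathrm{Sat}$ contains the password. By Lemma 5.3, it is output with probability at most $2^{1-L}$.

A differing query to $I$ names a spoiled circuit $g$ with $|g|<v:=n^{2^{k-1}}$. Extend the procedure as follows. Choose a uniform $x$ and compute $x'=I_0(g,g^{O_0}(x))$. List the queries made by $g^{O_0}$ on $x$ and on $x'$, pad the list to length $2v$ with empty queries, and output a uniform entry. This is again a bounded procedure, and its output is shorter than $v$.

If $O$ and $O_0$ agree on the whole list, then $I_0$ successfully inverts $g^O(x)$. For spoiled $g$, the extended procedure therefore outputs a differing query with probability at least $1/(2v^2)$. The induction hypothesis bounds the probability of naming a spoiled circuit by $2v^2\cdot\mathrm{poly}(n)2^{-L}$. ∎

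### 5.3 Proof of Theorem 1.3

Apply Lemma 5.4 to the procedure that runs $A_i^{O_0}$ on a random challenge and outputs one of its queries at random. It follows that $A_i^O$ and $A_i^{O_0}$ behave differently with probability at most $\mathrm{poly}(n)2^{-L}=o(1)$. Together with Lemma 5.3, this proves (H), and hence Item 2. When fixing the outcome of the stage, we retain the event of Lemma 3.1.

For Item 3, we reduce satisfiability of $O$-circuits, which is $\mathsf{NP}^O$-complete, to GapLearn. Given $\varphi$, use the announcements to find the latest stage with $n\le|\varphi|$. If there is none, $\mathrm{Sat}$ answers without a password.

For each $j\in[L]$, choose a uniform name $f_j$, and let $f'_j$ be obtained by flipping its $j$-th bit. Submit all $2L$ instances to the GapLearn oracle at once. Each name is uniform, so with probability at least $1-4Lm2^{-L}$ every answer equals the type. In that event, the XOR of the answers for $f_j$ and $f'_j$ is $\pi_j$.

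Finally, output $\mathrm{Sat}(\pi,\varphi)$. If $\varphi$ belongs to this stage, the password is correct. Otherwise it belongs to the next stage and is smaller than that stage's parameter $n$, so no password is needed. ∎

## 6 Open Problems

- Does Theorem 1.1 hold when the inverted circuits may call $I$? This would give a full relativization barrier for constant $\ell$. Our proof breaks at Lemma 4.1, because deleting a record can change an inner answer and create a new preimage.
- Can the factor in Theorem 1.3 be raised to $\Omega(\ell)$?
- Can either theorem be proved with hardness at all sufficiently large lengths, or against nonuniform algorithms?

## A An Approximation Algorithm for Junta-CMMSA

An instance of $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathsf{Junta}[\ell]$-CMMSA consists of weighted Boolean variables, a bound $s$, and monotone functions $\varphi_1,\dots,\varphi_m$. Each function depends on at most $\ell$ variables and is given by its truth table. In the Yes case, some assignment of weight at most $s$ satisfies at least a $1-\varepsilon$ fraction of the functions. In the No case, no assignment of weight at most $\sigma s$ satisfies a $\gamma$ fraction.

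The algorithm in [HN26, Appendix A] uses the DNF of each function. Using the CNF instead, the standard rounding for hitting set [Hoc82] gives a linear factor.

**Proposition A.1.** *If $\gamma\le1-2\varepsilon$, then $\mathrm{Gap}^{\varepsilon,\gamma}_{2\ell}\mathsf{Junta}[\ell]$-CMMSA is in P.*

*Proof.* Write each $\varphi_j$ as a monotone CNF. Its clauses have at most $\ell$ variables. Accept if and only if there are $x_i,z_j\in[0,1]$ such that
$$\sum_iw_ix_i\le s,\qquad\sum_jz_j\ge(1-\varepsilon)m,\qquad\sum_{i\in K}x_i\ge z_j\ \text{ for every clause }K\text{ of }\varphi_j .$$
Yes instances are feasible. Conversely, given a feasible solution, set a variable to $1$ when $x_i\ge1/(2\ell)$. The weight is at most $2\ell s$. Every $\varphi_j$ with $z_j\ge1/2$ is satisfied, and by Markov's inequality these make up at least a $1-2\varepsilon$ fraction. So the instance is not a No instance. ∎

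Since $2\ell\le2^{0.6\ell}$ for $\ell\ge6$, this answers [HN26, Open Question 1.11] for all large $\ell$, in worst-case polynomial time. It also covers formulas with $\ell$ literals, which are $\ell$-juntas.
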